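# Dynamic probabilistic constraints and the Gaussian correlation inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**
We consider several subsystems driven by one centered Gaussian process. Each has its own decision rules, depending on past observations, and its own convex, origin-symmetric constraints. We ask whether the highest probability with which all constraints can be met is at least the product of the highest probabilities attainable separately. For static decisions this is Royen's Gaussian correlation inequality. In the first part we prove the product bound for any number of stages and subsystems, provided that the constraint sets are dilated by $20\sqrt2/9<3.15$. The factor can be taken to tend to one when all individual probability levels do. In the second part we show that the bound is false without dilation, already for two stages, one scalar decision and four two-sided linear inequalities. No fixed fraction of its gain over Bonferroni's bound survives. We also find the worst relative loss of probability caused by adding a slab of half-width $a$ standard deviations. For large $a$ it has the exact order $e^{-a^2/2}$, against $e^{-a^2/2}/a$ in the static inequality of Khatri and Šidák.

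**Keywords** Dynamic probabilistic constraints · Chance constraints · Decision rules · Gaussian correlation inequality · Šidák's inequality

**Mathematics Subject Classification** 90C15 · 60E15

## 1 Introduction

### 1.1 Overview

A joint probabilistic constraint is often assessed through its parts. If $k$ parts hold with probabilities $p_1,\dots,p_k$, then by Bonferroni's inequality they hold together with probability at least $1-\sum_i(1-p_i)$. This estimate becomes void when there are many parts. For a centered Gaussian measure $\gamma$ and origin-symmetric convex sets $A_i$ one has the better bound

$$\gamma(A_1\cap\dots\cap A_k)\ge \gamma(A_1)\cdots\gamma(A_k).\tag{1}$$

The case in which all sets but one are slabs is due to Khatri [8] and Šidák [20]. Versions with dilated sets were obtained by Schechtman, Schlumprecht and Zinn [17] and by Li [10], and the full inequality was proved by Royen [16] (see also [9]). More recent work has produced a second proof [11], an extension to centered convex sets [14] and a stronger inequality involving Minkowski sums [12]. All these results concern sets of scenarios that are convex and fixed in advance.

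In a dynamic probabilistic constraint [2, 6, 7], decisions and observations alternate:

$$x_1\curvearrowright\xi_1\curvearrowright x_2\curvearrowright\xi_2\curvearrowright\cdots\curvearrowright x_T\curvearrowright\xi_T.\tag{2}$$

González Grandón, Henrion and Pérez-Aros [6] study this model for continuous distributions and general decision rules. They stress that (2) ends with an observation to which one can no longer react. They also show that one basic result of the static theory, Prékopa's theorem on the convexity of the feasible set, does not carry over. This suggests asking whether (1) does: *if each of several subsystems can be operated with reliability $p_i$, can all of them be operated together with reliability $p_1\cdots p_k$?*

For linear decision rules the answer is yes, by (1). Under a nonlinear rule, however, the set of scenarios in which the constraints are met need not be convex. Moreover, the best rule for one subsystem may change when the others are taken into account. It is known that maximal reliability is log-concave in the initial state [21], and the conservatism of Bonferroni's bound in stochastic control has been discussed, for instance, in [18]. To our knowledge, the validity of the product bound for optimal decision rules has not been considered.

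In Sect. 2 we treat the general multistage model with centered Gaussian noise and symmetric convex constraints. The product bound is exact for the chronology $x_1\curvearrowright\xi_1\curvearrowright x_2$. In general it holds after dilating the constraints by a factor that does not depend on the dimensions, the number of stages or the number of subsystems (Theorems 1 and 2). In Sect. 3 we show that the exact bound fails as soon as the final observation $\xi_2$ is added (Theorem 3), and that no multiplicative constant can repair it (Theorem 4). Finally, we determine up to a constant what replaces the Gaussian tail in the Khatri–Šidák inequality for a wide slab (Theorem 5).

### 1.2 The setting

Let $\xi=(\xi_1,\dots,\xi_T)$ be a centered Gaussian vector with regular covariance matrix and blocks $\xi_t\in\mathbb R^{d_t}$. The decision at stage $t$ lies in $\mathbb R^{n_t}$. We allow $d_t=0$ and $n_t=0$, and we put $d:=\sum d_t$, $n:=\sum n_t$ and $z_{[t]}:=(z_1,\dots,z_t)$. A *policy* $x$ consists of a vector $x_1$ and Borel functions $x_t(z_{[t-1]})$ for $t\ge2$. As in [6], we write
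$$[x](z):=(x_1,x_2(z_{[1]}),\dots,x_T(z_{[T-1]})).$$

For a closed set $K\subseteq\mathbb R^n\times\mathbb R^d$, the probability function and the *maximal reliability* are

$$\varphi_K(x):=\mathbb P\big(([x](\xi),\xi)\in K\big),\qquad V(K):=\sup_x\varphi_K(x).$$

Thus the dynamic probabilistic constraint $\varphi_K(x)\ge p$ is feasible for $p<V(K)$ and infeasible for $p>V(K)$. Any set of the form $\{z\mid([x](z),z)\in K\}$ is called a *success set* of $K$.

We call $K$ a *system* if it is closed, convex, symmetric ($K=-K$) and has nonempty interior. Then $V(K)>0$. The main examples are given by finitely many two-sided linear inequalities. Passing from $K$ to $\theta K$ multiplies all their tolerances by $\theta$, or equivalently divides the noise by $\theta$.

Let $K_1,\dots,K_k$ be systems driven by the same $\xi$, each with its own decision variables. Their *joint system* is

$$K_1\wedge\dots\wedge K_k:=\{(u^1,\dots,u^k,z)\mid (u^i,z)\in K_i\quad(i=1,\dots,k)\},$$

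where $(u^1_t,\dots,u^k_t)$ is chosen at stage $t$. Our question is whether

$$V(K_1\wedge\dots\wedge K_k)\ge V(K_1)\cdots V(K_k).\tag{3}$$

Bonferroni's bound certainly holds for $V$, since each subsystem may keep its own policy.

A Cholesky transformation of $\xi$ preserves the information available at each stage and maps systems to systems. We therefore assume that $\xi$ is standard Gaussian. We write $\gamma$ for the standard Gaussian measure in any dimension, $\phi$ and $\Phi$ for the one-dimensional density and distribution function, and $\chi_A$ for the characteristic function of a set $A$.

### 1.3 A motivating example

Consider $k$ water reservoirs of the kind described in [6, Sect. 1.3], situated in one region. Let $\xi^i_t$ and $x^i_t$ be the deviations of the inflow and the release of reservoir $i$ from a nominal schedule. Suppose that this schedule keeps level and release in the middle of their admissible ranges. The constraints of reservoir $i$ then read

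$$\Big|\sum_{\tau\le t}(\xi^i_\tau-x^i_\tau)\Big|\le l_i,\qquad |x^i_t|\le r_i\qquad(t=1,\dots,T).$$

If the inflows are independent over time, each $V(K_i)$ is the value of a dynamic program with a one-dimensional state. The inflows of different reservoirs are correlated, so the joint problem has a $k$-dimensional state. An inequality like (3) would bound its value using only the small problems.

For $200$ reservoirs with $V(K_i)=0.99$, Bonferroni's bound says nothing. Theorem 2 below guarantees a joint maximal reliability of at least $0.99^{200}>0.13$ once all $l_i$ and $r_i$ are multiplied by $1.42$, whatever the correlations and the horizon are. The counterexamples of Sect. 3 use general two-sided linear inequalities and are not of this special form.

## 2 Product bounds in the general model

We start with a log-concavity property. It is a variant of [21, Theorem 8], and we include the proof because its recursion is used later.

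**Lemma 1** *Let $\mathbf K\subseteq\mathbb R^m\times\mathbb R^n\times\mathbb R^d$ be closed and convex, with sections $\mathbf K_s$, $s\in\mathbb R^m$. Then $s\mapsto V(\mathbf K_s)$ is log-concave.*

**Proof** Fix $R>0$. Put $v_T:=\chi_{\mathbf K}$ and, for $t=T,\dots,1$,

$$v_{t-1}(s,u_{[t-1]},z_{[t-1]}):=\max_{\|u_t\|\le R}\int v_t(s,u_{[t]},z_{[t]})\,d\gamma(z_t).\tag{4}$$

By Fatou's lemma and compactness, all these integrals and maxima are upper semicontinuous. Hence the maxima are attained and admit Borel selections [3, Proposition 7.33]. By backward induction, $v_0(s)$ is the maximum of $\varphi_{\mathbf K_s}$ over the policies with $\|x_t\|\le R$ for all $t$.

Integration preserves log-concavity by Prékopa's theorem [15], and so does partial maximization over a convex set. Therefore $v_0$ is log-concave. Any policy agrees with a bounded one outside an event of arbitrarily small probability, so $v_0(s)$ increases to $V(\mathbf K_s)$ as $R\to\infty$. Log-concavity passes to this limit. □

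The second assertion below is a dynamic form of Anderson's inequality [1]. The sets $A_i$ in it need be neither convex nor symmetric.

**Corollary 1** *Let $K,K_1,\dots,K_k$ be systems.*

1. *The function $\theta\mapsto V(\theta K)$ is log-concave and continuous on $(0,\infty)$.*
2. *If $A_i$ is a success set of $K_i$, then for all $\tau>0$ and $s_1,\dots,s_k\in\mathbb R^d$,*
$$\mathbb P(\tau\xi+s_i\in A_i\quad(i=1,\dots,k))\le V\big(\tau^{-1}(K_1\wedge\dots\wedge K_k)\big).\tag{5}$$

**Proof** For the first assertion, apply Lemma 1 to the closure of the cone $\{(\theta,u,z)\mid\theta>0,\ (u,z)\in\theta K\}$. A positive log-concave function on an open interval is continuous.

For the second, put
$$\mathbf K_s:=\{(u^1,\dots,u^k,z)\mid(\tau u^i,\tau z+s_i)\in K_i\quad(i=1,\dots,k)\}.$$
By Lemma 1, $s\mapsto V(\mathbf K_s)$ is log-concave. It is also even, as one sees by replacing a policy $x$ with $-x(-\,\cdot)$. It is therefore maximal at $s=0$, where it equals the right-hand side of (5). If $x^i$ generates $A_i$, then $z\mapsto\tau^{-1}[x^i](\tau z+s_i)$ is again a policy. These policies show that the left-hand side of (5) is at most $V(\mathbf K_s)$. □

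The value $V(K)$ of a system does not change if policies are restricted to the Lebesgue or Sobolev spaces used in [6]. Indeed, any policy $x$ is a limit in probability of policies $x^{(j)}$ whose rules are smooth and compactly supported. Since $0\in\operatorname{int}K$, we have $\liminf_j\varphi_K(x^{(j)})\ge\varphi_{\theta K}(x)$ for each $\theta<1$. Now take the supremum over $x$ and let $\theta\uparrow1$.

If no randomness follows a reaction, our question reduces to the static one.

**Proposition 1** *If $d_t=0$ for all $t\ge2$, then (3) holds for all systems.*

**Proof** Consider (4) for a system $K$, without a parameter. In the step $t=1$, the function being maximized is even and log-concave, so $u_1=0$ is optimal. Letting $R\to\infty$ gives $V(K)=\gamma(P_K)$, where
$$P_K:=\{z\mid(0,u_2,\dots,u_T,z)\in K\text{ for some }u_2,\dots,u_T\}.$$
These sets are convex and symmetric, and $P_{K_1\wedge\dots\wedge K_k}=\bigcap_iP_{K_i}$. Thus (3) follows from (1). □

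For the general case we use the Ornstein–Uhlenbeck operators
$$U_\rho f(z):=\mathbb Ef\big(\rho z+\sqrt{1-\rho^2}\,\xi\big)\qquad(0<\rho<1).$$
They preserve $\gamma$-integrals and satisfy $U_\rho U_\sigma=U_{\rho\sigma}$. A special case of Borell's reverse hypercontractive inequality [4] states that, for bounded Borel $f\ge0$,

$$\exp\int\log U_\rho f\,d\gamma\ \ge\ \Big(\int f^{1-\rho^2}d\gamma\Big)^{1/(1-\rho^2)}.\tag{6}$$

In the next lemma, each subsystem is run on its own noisy copy of $\xi$. The device of adding noise and removing it by Anderson's inequality appears in [10]. Reverse hypercontractivity was applied to many noisy copies of one source in [13].

**Lemma 2** *Let $A_i$ be success sets of systems $K_i$, and let $0<\rho<1$. Then*
$$V\big(\rho^{-1}(K_1\wedge\dots\wedge K_k)\big)\ge\prod_{i=1}^k\exp\int\log U_\rho\chi_{A_i}\,d\gamma.$$

**Proof** Let $\eta^1,\dots,\eta^k$ be independent copies of $\xi$, also independent of $\xi$. Apply (5) conditionally on these vectors, with $\tau=\rho$ and $s_i=\sqrt{1-\rho^2}\,\eta^i$. This shows that the left-hand side is at least
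$$\mathbb P\big(\rho\xi+\sqrt{1-\rho^2}\,\eta^i\in A_i\quad(i=1,\dots,k)\big)=\int\prod_{i=1}^kU_\rho\chi_{A_i}\,d\gamma .$$
The equality follows by conditioning on $\xi$ instead. Jensen's inequality completes the proof. □

Applying (6) directly would raise each probability to a power greater than one. We avoid this by using (5) a second time, now as a uniform upper bound on a smoothed success set.

**Theorem 1** *Let $\theta_0:=20\sqrt2/9$. For any number of stages and any systems $K_1,\dots,K_k$,*
$$V\big(\theta_0(K_1\wedge\dots\wedge K_k)\big)\ge V(K_1)\cdots V(K_k).$$

**Proof** Let $A_i$ be a success set of $\frac43K_i$ and put $f_i:=U_{3/5}\chi_{A_i}$. Then $\int f_i\,d\gamma=\gamma(A_i)$. By (5) for a single system,
$$f_i(z)=\mathbb P\big(\tfrac45\xi+\tfrac35z\in A_i\big)\le V\big(\tfrac54\cdot\tfrac43K_i\big)=V\big(\tfrac53K_i\big)\qquad\forall z.$$
Let $\rho:=3/(5\sqrt2)$, so that $U_\rho\chi_{A_i}=U_{1/\sqrt2}f_i$. From (6) and $\sqrt{f_i}\ge f_i/\sqrt{\sup f_i}$ we get
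$$\exp\int\log U_\rho\chi_{A_i}\,d\gamma\ \ge\ \Big(\int\sqrt{f_i}\,d\gamma\Big)^2\ \ge\ \frac{\gamma(A_i)^2}{V(\frac53K_i)}.$$
Apply Lemma 2 to the systems $\frac43K_i$ and take the supremum over the sets $A_i$. Since $\frac43\rho^{-1}=\theta_0$, this gives
$$V\big(\theta_0(K_1\wedge\dots\wedge K_k)\big)\ge\prod_{i=1}^k\frac{V(\frac43K_i)^2}{V(\frac53K_i)}.$$
As $\frac43$ is the midpoint of $1$ and $\frac53$, Corollary 1 shows that the $i$-th factor is at least $V(K_i)$. □

For $k\le9$, the smaller factor $\sqrt k$ suffices. To see this, take independent standard Gaussian vectors $\eta^1,\dots,\eta^k$ with average $\bar\eta$. The differences $s_i=\eta^i-\bar\eta$ are independent of $\bar\eta$, which is distributed as $\xi/\sqrt k$. Hence (5), applied conditionally on the $s_i$, gives $\prod_i\gamma(A_i)\le V(\sqrt k\,(K_1\wedge\dots\wedge K_k))$. For $k=2$ this is the dynamic counterpart of the bounds in [10, 17].

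To improve the factor at high probability levels, we use the Ehrhard–Borell inequality ([5]; see [19] for the functional form). Let $\alpha\ge\frac12$ and adopt the convention $\infty-\infty=-\infty$. If Borel functions $f_0,f_1,f_2:\mathbb R^m\to[0,1]$ satisfy
$$\Phi^{-1}(f_0(\alpha z+\alpha z'))\ge\alpha\Phi^{-1}(f_1(z))+\alpha\Phi^{-1}(f_2(z'))\qquad\forall z,z',$$
then
$$\Phi^{-1}\Big(\int f_0\,d\gamma\Big)\ge\alpha\Phi^{-1}\Big(\int f_1\,d\gamma\Big)+\alpha\Phi^{-1}\Big(\int f_2\,d\gamma\Big).\tag{7}$$

**Lemma 3** *For every system $K$ and $\lambda\ge1$, one has $\Phi^{-1}(V(\lambda K))\ge\lambda\Phi^{-1}(V(K))$.*

**Proof** Put $\alpha:=\lambda/2$. Let $v_t$ be defined by (4) for $K$ with radius $R$, and $\tilde v_t$ for $\lambda K$ with radius $\lambda R$. We claim that for any two histories $\omega,\omega'$ of the form $(u_{[t]},z_{[t]})$,
$$\Phi^{-1}(\tilde v_t(\alpha\omega+\alpha\omega'))\ge\alpha\Phi^{-1}(v_t(\omega))+\alpha\Phi^{-1}(v_t(\omega')).$$
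For $t=T$ this follows from $\alpha K+\alpha K=\lambda K$.

Assume the claim for $t$. Let $\omega,\omega'$ be histories of length $t-1$, with maximizers $u,u'$ in (4). Apply (7) to
$$f_0=\tilde v_t(\alpha\omega+\alpha\omega',\alpha u+\alpha u',\cdot),\qquad f_1=v_t(\omega,u,\cdot),\qquad f_2=v_t(\omega',u',\cdot).$$
Since $\|\alpha u+\alpha u'\|\le\lambda R$, the claim follows for $t-1$. Finally, take $t=0$ and let $R\to\infty$. □

**Theorem 2** *Let $a>0$, and let $K_1,\dots,K_k$ be systems with $V(K_i)\ge\Phi(a)$ for all $i$. Then*
$$V\big(\theta(a)(K_1\wedge\dots\wedge K_k)\big)\ge\prod_{i=1}^kV(K_i),\qquad\theta(a)^2:=\Big(1+\frac1{a^2}\Big)\Big(1+\frac{2\log(1+a^2)}{a^2}\Big).$$
*In particular, the factor tends to one as $a\to\infty$, uniformly in $k$, $T$ and the dimensions.*

**Proof** Put $\rho^{-2}:=1+a^{-2}$ and $\lambda^2:=1+2a^{-2}\log(1+a^2)$. Then $\theta(a)=\lambda/\rho$ and $1/(1-\rho^2)=1+a^2$. Lemma 2, applied to the systems $\lambda K_i$, and (6) yield
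$$V\big(\theta(a)(K_1\wedge\dots\wedge K_k)\big)\ge\prod_{i=1}^kV(\lambda K_i)^{1+a^2}.$$
It remains to show that $V(\lambda K_i)^{1+a^2}\ge V(K_i)$. This is clear if $V(K_i)=1$. Otherwise write $V(K_i)=\Phi(b)$ with $b\ge a$. The Mills ratio $\Phi(-b)/\phi(b)$ is decreasing, so Lemma 3 gives
$$1-V(\lambda K_i)\le\Phi(-\lambda b)\le e^{-(\lambda^2-1)b^2/2}\,\Phi(-b)\le\frac{\Phi(-b)}{1+a^2}.$$
Bernoulli's inequality now yields $V(\lambda K_i)^{1+a^2}\ge1-\Phi(-b)=V(K_i)$. □

## 3 Failure of the product bound in a simple two-stage model

### 3.1 The model and its optimal decisions

Let $T=2$, with no decision at the first stage. One observes a scalar $\xi_1$, chooses a scalar $y=x_2(\xi_1)$, and then observes $\xi_2=(\zeta_0,\zeta)\in\mathbb R\times\mathbb R^m$. The variables
$$S:=\xi_1+\zeta_0,\qquad D:=\xi_1-\zeta_0$$
have distribution $\mathcal N(0,2)$, and $S,D,\zeta$ are independent.

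Let $C\subseteq\mathbb R\times\mathbb R^m$ be a symmetric convex polyhedron with nonempty interior. For $h>0$ we consider the two systems

$$K:\quad(S-y,\zeta)\in C,\quad|10D-y|\le2h,\quad|y|\le h;\qquad\qquad L:\quad|S|\le h.\tag{8}$$

The system $L$ has no decision variable. The function $g(t):=\mathbb P((t,\zeta)\in C)$ is even and log-concave. We assume that

$$g>0\text{ on }[-3h,3h],\quad\text{and }\log g\text{ is Lipschitz there with constant }h/100.\tag{9}$$

The first condition in $K$ asks $y$ to predict $S$, which ordinarily cannot be done more accurately than up to the unobserved term $\zeta_0$. When $\xi_1$ is near $h/2$, the second condition drives the optimal $y$ to its bound $h$. Now, if $h$ is large and $S>h$, then typically $\xi_1$ is near $h/2$ and $S$ exceeds $h$ only slightly. So the prediction is almost perfect when $L$ fails, and the two systems are negatively correlated.

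To make this precise, let $w:\mathbb R\to[0,1]$ be even and nonincreasing on $[0,\infty)$, and put
$$V_w:=\sup_x\mathbb E\big[\chi_K([x](\xi),\xi)\,w(S)\big].$$
The choice $w\equiv1$ gives $V(K)$, and $w=\chi_{[-h,h]}$ gives $V(K\wedge L)$. We write $\mathbb E[Y;B]$ for $\mathbb E[Y\chi_B]$.

**Proposition 2** *Under (9), one has $V(K)\le\mathbb Eg(\zeta_0)$ and*

$$V(K)-V_w\ \ge\ 2\,\mathbb P(|D|\le0.1h)\ \mathbb E\big[g(S-h)(1-w(S));\ h<S\le1.1h\big].\tag{10}$$

**Proof** It suffices to consider decisions $y\in[-h,h]$. Given $\xi_1=r$, we have $S\sim\mathcal N(r,1)$ and $D=2r-S$. The conditional value of the decision $y$ is therefore

$$J(r,y)=\int_{I(y)}g(s-y)\,w(s)\,\phi(s-r)\,ds,\qquad I(y):=2r-0.1y+[-0.2h,\,0.2h].\tag{11}$$

In particular $J(r,y)\le(g*\phi)(r-y)\le(g*\phi)(0)$, because $g*\phi$ is even and log-concave. This proves the first assertion.

Let $0.45h\le r\le0.6h$. We show that $y=h$ maximizes $J(r,\cdot)$. For $|y|\le h$ put $\delta:=(h-y)/10\in[0,0.2h]$, so that $I(y)=I(h)+\delta$. Every $s\in I(h)=[2r-0.3h,\,2r+0.1h]$ satisfies
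$$0.6h\le s\le1.3h\qquad\text{and}\qquad s-r\ge0.15h.$$
Consequently,
$$w(s+\delta)\le w(s),\qquad\phi(s+\delta-r)\le e^{-0.15h\delta}\phi(s-r).$$
Moreover $s+\delta-y=s-h+11\delta$, and both this number and $s-h$ lie in $[-0.4h,2.5h]$. By (9),
$$g(s+\delta-y)\le e^{0.11h\delta}g(s-h).$$
Multiplying these three estimates and integrating over $I(h)$ gives $J(r,y)\le e^{-0.04h\delta}J(r,h)\le J(r,h)$.

Since $J(-r,-y)=J(r,y)$, the supremum defining $V_w$ may be restricted to policies with
$$x_2(r)=h\operatorname{sgn}r\qquad\text{whenever }0.45h\le|r|\le0.6h.$$
Fix such a policy. On the event $\{h<S\le1.1h,\ |D|\le0.1h\}$ we have $\xi_1=(S+D)/2\in[0.45h,0.6h]$. Thus $y=h$, and the last two conditions in $K$ are satisfied. The first one holds with conditional probability $g(S-h)$ given $(S,D)$. The reflected event contributes the same amount.

By independence of $S$ and $D$, the expectation $\mathbb E[\chi_K([x](\xi),\xi)(1-w(S))]$ is therefore at least the right-hand side of (10). Subtracting it from $\varphi_K(x)\le V(K)$ and taking the supremum over these policies proves (10). □

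The density of $S$ at $h+t$ equals

$$(4\pi)^{-1/2}\,e^{-h^2/4}\,e^{-ht/2-t^2/4}.\tag{12}$$

Let $g$ be a fixed bounded continuous function and $j\in\{0,1\}$. The substitution $t=v/h$ and dominated convergence give

$$\lim_{h\to\infty}\frac{\mathbb E[g(S-h)(S-h)^j;\ h<S\le1.1h]}{\mathbb E[(S-h)^j;\ S>h]}=g(0).\tag{13}$$

### 3.2 Comparison with Bonferroni's bound

The product bound exceeds Bonferroni's bound by
$$p_1p_2-(p_1+p_2-1)=(1-p_1)(1-p_2).$$
In the dynamic setting, no fixed fraction of this gain can be guaranteed.

**Theorem 3** *For $b,h>0$, consider the two-stage systems*

$$\begin{aligned}K:&\quad|\xi_1+\zeta_0+20\zeta_1-y|\le b,\qquad|10(\xi_1-\zeta_0)-y|\le2h,\qquad|y|\le h;\\ L:&\quad|\xi_1+\zeta_0|\le h,\end{aligned}\tag{14}$$

*where $\xi_1,\zeta_0,\zeta_1$ are independent standard Gaussian variables and $y=x_2(\xi_1)$. Put $p_1:=V(K)$ and $p_2:=V(L)$.*

1. *For every $b$ and all sufficiently large $h$, one has $V(K\wedge L)<p_1p_2$.*
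2. *For every $\varepsilon\in(0,1)$ there are $b,h$ such that $p_1,p_2\in(1-\varepsilon,1)$ and*
$$V(K\wedge L)\le p_1+p_2-1+\varepsilon(1-p_1)(1-p_2).$$

**Proof** This is (8) with $m=1$ and $g(t)=\mathbb P(|t+20\zeta_1|\le b)$. On $[0,\infty)$ the function $g$ decreases, whereas
$$g(t)\,e^{t^2/800}=\frac1{20\sqrt{2\pi}}\int_{-b}^be^{-v^2/800}\cosh\frac{vt}{400}\,dv$$
increases. Hence $|(\log g)'(t)|\le|t|/400$, and (9) holds for all $b$ and $h$.

Fix $b$. We have $1-p_2=2\mathbb P(S>h)$. Thus (10) with $w=\chi_{[-h,h]}$ and (13) with $j=0$ give
$$\liminf_{h\to\infty}\frac{p_1-V(K\wedge L)}{1-p_2}\ge g(0)=1-2\Phi(-b/20).$$
The first assertion of Proposition 2 gives $1-p_1\ge2\Phi(-b/\sqrt{401})$. Together,
$$\limsup_{h\to\infty}\frac{V(K\wedge L)-(p_1+p_2-1)}{(1-p_1)(1-p_2)}\le\frac{\Phi(-b/20)}{\Phi(-b/\sqrt{401})}.$$
The right-hand side is smaller than one for every $b$, which proves the first assertion. It tends to zero as $b\to\infty$.

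Finally, $p_2\to1$ as $h\to\infty$, and the policy $y\equiv0$ shows that $\liminf_{h\to\infty}p_1\ge1-2\Phi(-b/\sqrt{402})$. Choosing first $b$ and then $h$ large proves the second assertion. □

**Corollary 2** *For all $p_1,p_2\in(0,1)$ there exist two-stage polyhedral systems $K,L$ and a number $\theta>1$ such that*
$$V(K)=p_1,\qquad V(L)=p_2,\qquad V(\theta(K\wedge L))<p_1p_2.$$

**Proof** By Theorem 3, there is a pair violating (3) whose maximal reliabilities exceed $p_1$ and $p_2$. Introduce two further independent Gaussian variables at the second stage. Add a symmetric bound on the first of them to $K$, and one on the second to $L$. This multiplies $V(K)$ and $V(L)$ by arbitrary prescribed factors in $(0,1)$, and $V(K\wedge L)$ by their product. So we may achieve the levels $p_1,p_2$ with (3) still violated. By Corollary 1, the strict inequality persists for some $\theta>1$. □

Hence the smallest dilation factor for which Theorem 1 holds lies in $(1,\,20\sqrt2/9]$. We have not determined its value. The violations in (14) occur far in the Gaussian tail and are numerically very small. They accumulate, however, over independent copies.

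### 3.3 Absence of a multiplicative bound

**Theorem 4** *For every $\varepsilon>0$ there are two-stage polyhedral systems $K'$ and $L'$, the latter without decision variables, such that*
$$V(L')>1-\varepsilon\qquad\text{and}\qquad V(K'\wedge L')<\varepsilon\,V(K').$$
*In particular, there are no constants $c,q>0$ such that $V(K\wedge L)\ge c\,V(K)V(L)^q$ for all systems.*

**Proof** Take $K$ from (14) with $b=1$. Put $\psi(s):=\max\{|s|-h,0\}$, $\mu:=\mathbb E\psi(S)$ and
$$\beta:=2\,\mathbb P(|D|\le0.1h)\ \mathbb E[g(S-h)(S-h);\ h<S\le1.1h].$$
By (13) with $j=1$, we have $\beta/\mu\to g(0)$ as $h\to\infty$. On the other hand $V(K)\le\mathbb Eg(\zeta_0)<g(0)$, where the middle term does not depend on $h$. We may therefore fix $h$ and numbers $\mu',\mu''$ with
$$\mu<\mu'<\mu''<\beta/V(K).$$
For $w=e^{-\lambda\psi}$, the right-hand side of (10) equals $\lambda\beta+o(\lambda)$ as $\lambda\downarrow0$. Hence there is $\lambda>0$ such that
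$$V_w\le(1-\lambda\mu'')V(K)\le e^{-\lambda\mu''}V(K).\tag{15}$$

Let $K'$ consist of $N$ copies of $K$, driven by independent copies of $\xi$ within the same two stages. Let $S_1,\dots,S_N$ be the corresponding copies of $S$. Define $L'$ by
$$\sum_{j=1}^N\psi(S_j)\le N\mu'.$$
This is a symmetric convex polyhedron, and $V(L')\to1$ as $N\to\infty$ by the law of large numbers.

Given first-stage observations $r_1,\dots,r_N$ and decisions $y_j\in[-h,h]$, the conditional expectation of $\chi_{K'}\prod_jw(S_j)$ is $\prod_jJ(r_j,y_j)$, with $J$ from (11). This is at most $\prod_j\max_yJ(r_j,y)$, even if each $y_j$ depends on all the observations. Since $J$ is continuous, it has a Borel maximizer, and so $\mathbb E\max_yJ(\xi_1,y)=V_w$. Using $\chi_{L'}\le e^{\lambda N\mu'}\prod_jw(S_j)$ and (15), we obtain
$$V(K'\wedge L')\le e^{\lambda N\mu'}V_w^N\le e^{-\lambda N(\mu''-\mu')}V(K)^N.$$
Operating the copies separately shows that $V(K)^N\le V(K')$. It remains to take $N$ large. □

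The ratio $V(K'\wedge L')/V(L')$ is the maximal reliability of $K'$ when $\xi$ is conditioned to lie in $L'$. By (1), such a symmetric convex truncation of the distribution never lowers the maximal reliability of a static system. Theorem 4 shows that it can lower that of a two-stage system by an arbitrary factor, while discarding arbitrarily little mass. In the construction, $V(K')$ is itself small.

### 3.4 The dynamic Khatri–Šidák inequality

For a single slab, a multiplicative bound does exist. For a unit vector $e\in\mathbb R^d$ and $a>0$, let $L_a$ be the system $|\langle e,z\rangle|\le a$. Define the worst relative loss
$$\ell(a):=\sup\Big(1-\frac{V(K\wedge L_a)}{V(K)}\Big),$$
where the supremum is over all horizons, dimensions, unit vectors $e$ and systems $K$. If it is restricted to static systems, then by [8, 20] it equals
$$2\Phi(-a)\sim\sqrt{2/\pi}\;a^{-1}e^{-a^2/2}\qquad(a\to\infty).$$
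For dynamic systems the factor $a^{-1}$ is lost, and nothing more.

**Theorem 5** *One has $\ell(a)\le2e^{-a^2/2}$ for all $a>0$, and $\ell(a)\ge\frac1{110}e^{-a^2/2}$ for all sufficiently large $a$. The lower bound is realized by two-stage polyhedral systems with one scalar decision.*

**Proof** Let $A$ be a success set of a system $K$. Applying (5) with $\tau=1$ and $s=\pm ae$ gives
$$2V(K)\ge\int_A\big(e^{a\langle e,z\rangle}+e^{-a\langle e,z\rangle}\big)e^{-a^2/2}\,d\gamma(z)\ge e^{a^2/2}\,\gamma(A\setminus L_a).$$
Hence $V(K\wedge L_a)\ge\gamma(A)-2e^{-a^2/2}V(K)$. Taking the supremum over $A$ proves the upper bound.

For the lower bound, use (8) with $h=\sqrt2\,a$, so that $L$ is a slab $L_a$. Choose
$$C:=\Big\{(t,\zeta)\ \Big|\ |\zeta_j|+\frac{h|t|}{100m}\le1\quad(j=1,\dots,m)\Big\}.$$
Then
$$g(t)=q\Big(1-\frac{h|t|}{100m}\Big)^m,\qquad q(v):=\mathbb P(|\zeta_1|\le v).$$
The function $\log q$ is concave on $(0,\infty)$, and its derivative at $1$ is $2\phi(1)/(2\Phi(1)-1)\in(0.7,0.71)$. The tangent inequality gives
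$$g(t)\le g(0)e^{-0.007h|t|}\qquad\forall t\in\mathbb R.$$
Given $h$, take $m$ so large that $[1-3h^2/(100m),\,1]$ lies in $(0,\infty)$ and $(\log q)'\le1$ on this interval. Then (9) holds, and in particular $g(t)\ge g(0)e^{-0.01h|t|}$ for $|t|\le3h$.

By the first assertion of Proposition 2,
$$V(K)\le\frac1{\sqrt{2\pi}}\int_{\mathbb R}g(t)\,dt\le\frac{286\,g(0)}{\sqrt{2\pi}\,h}.$$
By (10) and (12), as $h\to\infty$,
$$\begin{aligned}V(K)-V(K\wedge L)&\ge\mathbb P(|D|\le0.1h)\,\frac{g(0)\,e^{-h^2/4}}{\sqrt\pi}\int_0^{0.1h}e^{-0.51ht-t^2/4}\,dt\\&=(1+o(1))\,\frac{g(0)\,e^{-h^2/4}}{0.51\sqrt\pi\,h},\end{aligned}$$
where the term $o(1)$ does not depend on $m$. Dividing the two estimates and using $h^2/4=a^2/2$, we arrive at
$$\liminf_{a\to\infty}e^{a^2/2}\,\ell(a)\ge\frac{\sqrt2}{0.51\cdot286}>\frac1{110}.\qquad\square$$

Since $K\wedge L_a$ is again a system, the upper bound can be iterated. For every system $K$ and slabs in arbitrary directions with half-widths $a_i\ge\sqrt{2\log2}$, we obtain, without any dilation,
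$$V(K\wedge L_{a_1}\wedge\dots\wedge L_{a_k})\ge V(K)\prod_{i=1}^k\big(1-2e^{-a_i^2/2}\big).$$
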